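\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{amsmath,amssymb}
\nolinenumbers

\newcommand{\nat}{\mathbb{N}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\post}{\operatorname{post}}
\newcommand{\inp}{\operatorname{in}}
\newcommand{\outp}{\operatorname{out}}
\newcommand{\pset}[1]{{}^\bullet #1}
\newcommand{\push}{\mathtt{push}}
\newcommand{\pop}{\mathtt{pop}}
\newcommand{\test}{\mathtt{empty}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\oj}{\bar\jmath}
\newcommand{\Reach}{\textsc{Reach}}
\newcommand{\Sync}{\textsc{Synchro}}
\newcommand{\SyncE}{\textsc{Synchro}$_\varepsilon$}
\newcommand{\Cycle}{\textsc{Cycle}}
\newcommand{\Ptime}{\textsc{Ptime}}
\newcommand{\coNP}{\textsc{coNP}}

\title{Synchronization with Empty Stacks Is coNP-Complete for Leaderless
Networks Sharing Two Stacks}
\author{Claude}{}{}{}{}
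\date{Autonomous unpublished manuscript}
\titlerunning{Leaderless Networks Sharing Two Stacks}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc{Theory of computation~Concurrency}
\keywords{Parameterized verification, shared stacks, Petri nets}

\begin{document}
\maketitle

\begin{abstract}
We consider networks of arbitrarily many identical finite-state processes,
with no leader, that share two stacks and any number of counters. The storage
is initially empty, each step performs one operation, and the only available
test asks whether both stacks are empty. With a single process this model is
Turing powerful. We prove that it is nevertheless decidable, and
\coNP-complete, whether some number of processes can all reach a final state
and leave both stacks empty. The same holds for the question whether at least
one process can reach that state. We put no bound on stack heights, context
switches or phases. With one stack, both problems are \Ptime-complete, even if
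the final stack content is left unconstrained. This covers networks with one
zero-testable counter and any number of untested ones, and so all the classes
of counter networks that Roupin and Sangnier proved decidable.
\end{abstract}

\section{Introduction}

\textit{Verifying networks without a leader.}
A parameterized verification problem asks whether a protocol shows some
behavior for at least one number of participants. When all participants run
the same code and none can single itself out, this is often easier to decide
than the question for a fixed number. Rendez-vous networks are the classical
example \cite{GS92,BER21}. Roupin and Sangnier \cite{RS26} recently found the
same effect for an unbounded shared memory. Their processes share counters that
start at zero, and cannot test and update a counter in one step. They ask
whether some process can reach a final state (\Reach) and whether all can
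(\Sync). They prove that both problems are undecidable in general, and are in
\Ptime{} if there is a single counter or if there is no zero-test.

\textit{Manipulating stacks.}
A counter is a stack with one letter, so one may ask whether these results
survive when the shared memory also records an order. For a single process,
stacks are much harder than counters. State reachability with one stack and
untested counters is Ackermann-hard \cite{LST15,CO21,Le21}, and its
decidability was settled only recently \cite{GKM25}. Two stacks simulate a
Turing machine. Forbidding emptiness tests does not help, since a bottom marker
replaces them. Decidability results for several stacks therefore usually
restrict the runs, for instance by bounding context switches or tree-width
\cite{QR05,MP11}, or restrict the control structure \cite{CHL13,KK25}.
Parameterization is known to help when each process has a \emph{private} stack
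and communication goes through finite-state means \cite{Ka08,Ha11,EGM16}. A
shared stack is different: an extra process cannot help the others without
leaving letters in their way.

\textit{Our contributions.}
We add two shared stacks, over arbitrary finite alphabets, to the zero-test
free networks of \cite{RS26}. We also allow a test that succeeds when both
stacks are empty. We write \SyncE{} for the synchronization problem in which
the stacks must be empty at the end.

Our main result is that \Reach{} and \SyncE{} are \coNP-complete for this model
(Theorem~\ref{thm:main}). The lower bound for \SyncE{} needs no test, and the
one for \Reach{} uses a single test. To our knowledge, decidability was not
known for either problem. With one stack, \Reach, \SyncE{} and \Sync{} are all
\Ptime-complete (Theorem~\ref{thm:one}). In particular the two restrictions of
\cite{RS26} can be merged: one tested counter and any number of untested
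counters can be handled together in polynomial time. We do not treat three or
more stacks, separate tests on the two stacks, or \Sync{} with two stacks.

\begin{table}[htbp]
\centering
\begin{tabular}{||l|c|c||}
\hline
Shared storage & \Reach{} with one process & \Reach{} and \SyncE \\
\hline\hline
Counters, no test & \textsc{EXPspace}-complete & in \Ptime{} \cite{RS26}\\
\hline
Counters, one stack with test & Ackermann-hard &
  \Ptime-complete [Thm.~\ref{thm:one}]\\
\hline
Counters, two stacks, joint test & Undecidable &
  \coNP-complete [Thm.~\ref{thm:main}]\\
\hline
\end{tabular}
\caption{One process versus arbitrarily many. The counters are never tested.}
\end{table}

The upper bound rests on a condition that only counts letters. The counts on
one stack must be obtainable letter by letter, through steps that can be both
pushed and popped. Each such step may need some counts on the other stack, and
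these must satisfy the same condition recursively. We show that a recursion of
linear depth already guarantees an actual run. In that run, extra processes
lend resources at the price of covering one stack, while the other stack is
rearranged. The recursion tree has exponential size. However, its failures can
be arranged along one decreasing chain of vector spaces per level, and this
gives short refutations.

\textit{Link with continuous Petri nets.}
We reduce our problems to the existence of a cycle through the empty
configuration in a Petri net with two stacks. Without stacks, Drewes and Leroux
\cite{DL15} solved this problem in polynomial time. Three ingredients of our
proof come from their work and from that of Fraca and Haddad \cite{FH15} on
continuous Petri nets: a positive solution of the state equation, forward and
backward firing conditions, and the iterated removal of useless transitions.
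Rational firing amounts were applied to leaderless networks in \cite{BER21}.
These ingredients do not suffice even for one stack (Example~\ref{ex}).
Continuous counters have also been combined with pushdown and other storage
\cite{BMTZ24,BHMTZ25}. There the control and the storage remain discrete, so
that two stacks remain Turing powerful.

\section{Networks with shared stacks}

\subsection{Preliminaries}

We write $[1,k]$ for $\{1,\dots,k\}$ and $\rat_+$ for the nonnegative
rationals. The support $\supp v$ of a vector $v\in\rat^D$ is its set of nonzero
coordinates. For $S\subseteq D$ we view $\rat^S$ as a subspace of $\rat^D$ by
padding with zeros. The supports of the nonnegative solutions of a homogeneous
linear system are closed under union, and the largest one can be computed in
polynomial time by linear programming. For $j\in\{1,2\}$ we put $\oj=3-j$. The
top of a stack is written on the right.

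\subsection{Stack protocols and their verification problems}

\begin{definition}[Stack protocol]
A \emph{two-stack protocol} is a tuple $(Q,k,\Gamma_1,\Gamma_2,q_{in},q_f,E)$.
Here $Q$ is a finite set of states, $k$ is the number of counters, $\Gamma_1$
and $\Gamma_2$ are disjoint finite alphabets with union $\Gamma$, and
$q_{in}\neq q_f$ are states. The set $E$ consists of edges $(q,act,q')$ whose
action is $\tau$, $\test$, $\mathtt{inc}(c)$, $\mathtt{dec}(c)$, $\push(b)$ or
$\pop(b)$, with $c\in[1,k]$ and $b\in\Gamma$. It is a \emph{one-stack protocol}
if $\Gamma_2=\emptyset$.
\end{definition}

A network consists of $n\geq1$ processes, $k$ counters over $\nat$, and two
stacks with contents in $\Gamma_1^*$ and $\Gamma_2^*$. Initially all processes
are in $q_{in}$, the counters are $0$ and the stacks are empty. In a step, one
process follows one edge and performs its action. For $b\in\Gamma_j$, the
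action $\push(b)$ appends $b$ to stack $j$, and $\pop(b)$ requires $b$ on top
of stack $j$ and removes it. A decrement requires a positive counter. The test
$\test$ requires both stacks to be empty, and $\tau$ does nothing.

Each of the following problems takes a protocol as input. It asks whether, for
some $n$, the network can reach a configuration in which:
\begin{itemize}
\item \Reach: some process is in $q_f$;
\item \Sync: all processes are in $q_f$;
\item \SyncE: all processes are in $q_f$ and both stacks are empty.
\end{itemize}
The final counter values are never constrained.

\begin{example}\label{ex}
Let the protocol be a single path labeled $\push(a)\,\push(b)\,\pop(a)\,
\pop(b)$, with $a,b\in\Gamma_1$. One process alone is blocked. It reaches $q_f$
if a second process supplies an $a$. Yet \SyncE{} fails for every $n$. When the
bottom $a$ is popped, the stack becomes empty. But the process popping it has
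pushed a $b$ and has not yet popped one, and the number of such processes
always equals the number of $b$'s in the stack. If $a$ and $b$ were counters,
the answer would be positive.
\end{example}

\subsection{A detour to nets with stacks}

A \emph{net} is a tuple $(P,\Gamma_1,\Gamma_2,T)$ with a finite set $P$ of
places and a finite set $T$ of rules. A rule $t$ has vectors
$\inp(t),\outp(t)\in\nat^P$ and one operation among $\tau$, $\test$, $\push(b)$
and $\pop(b)$. It \emph{touches} the places in the supports of these vectors. A
\emph{source} (resp.\ \emph{sink}) for a place is a $\tau$-rule that only adds
(resp.\ removes) one token there.

We let rules fire by rational amounts. A \emph{word} is a product of
\emph{blocks} $b^\lambda$ with rational $\lambda>0$, where
$b^\lambda b^\kappa=b^{\lambda+\kappa}$. A \emph{configuration} $(m,g_1,g_2)$
consists of a marking $m\in\rat_+^P$ and a word $g_j$ over each $\Gamma_j$.
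Firing $t$ by the amount $\lambda>0$ requires $m\geq\lambda\inp(t)$ and adds
$\lambda(\outp(t)-\inp(t))$ to $m$. In addition $\push(b)$ appends $b^\lambda$,
$\pop(b)$ removes a suffix $b^\lambda$, and $\test$ requires
$g_1=g_2=\varepsilon$. A configuration with empty stacks is \emph{flat}, and we
identify it with its marking. A \emph{cycle} is a run from
$\oo=(0,\varepsilon,\varepsilon)$ to $\oo$. The problem \Cycle{} asks whether a
given rule of a given net occurs in a cycle.

A run remains a run when all its numbers are multiplied by a positive rational.
By clearing denominators and splitting steps, we can thus turn any cycle into a
\emph{unit cycle}, which uses the same rules and only the amount $1$. The
\emph{reversed net} exchanges $\inp$ with $\outp$ and $\push$ with $\pop$. Its
runs are the original runs read backwards.

\begin{lemma}\label{lem:red}
\Reach{} reduces to \SyncE{} and to \Sync, and \SyncE{} reduces to \Cycle. For
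one-stack protocols, \Sync{} reduces to \Cycle. These reductions use
logarithmic space and preserve the condition $\Gamma_2=\emptyset$.
\end{lemma}

\begin{proof}
For the first claim, add a counter $c$, loops $\mathtt{inc}(c)$ and $\pop(b)$
on $q_f$ for all letters $b$, and an edge $\mathtt{dec}(c)$ from every state to
$q_f$. No new edge can be used before $q_f$ is reached. After that, the new
edges can empty the stacks and bring everyone to $q_f$.

For the second claim, take a place for each state and each counter, and a rule
for each edge. Add a source for $q_{in}$, and sinks for $q_f$ and the counters.
In a unit cycle we can move the source to the beginning and the sinks to the
end. So the source occurs in a cycle iff \SyncE{} holds.

For the last claim, take two disjoint copies of the places, of $\Gamma_1$ and
of the edge rules. Both alphabets go on stack $1$. Put the source in the first
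copy and the sinks in the second. Add transfer rules that move a token from any
place of the first copy to its twin. In the second copy, delete the original
tests, and give each push rule an extra version with operation $\test$.

Consider a run witnessing \Sync. Call a letter occurrence permanent if it is
never popped. Cut the run just before the first permanent push, or at the end
if there is none. The stack is empty at the cut, and no test occurs after it.
At each permanent push the stack holds only permanent letters. So we get a
cycle by playing the first part in the first copy, transferring all tokens, and
playing the rest in the second copy with tests in place of permanent pushes.

Conversely, take a unit cycle that uses the source. Put first the steps of the
first copy, then the transfers, then the steps of the second copy. Each part is
a run, with the stack projected onto its own alphabet. Turning the tests of the
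second copy back into pushes gives a witness for \Sync.
\end{proof}

\section{Hardness with two stacks}

We reduce from the validity of a formula $\varphi$ in disjunctive normal form
over $x_1,\dots,x_n$. The idea is that the lowest and the highest occurrence of
a letter $s_i$ in a stack are pushed under two different constraints. These
force the cycle to examine both values of $x_i$.

The letters are divided into levels. Even levels belong to $\Gamma_1$ and odd
levels to $\Gamma_2$. Level $0$ has the letters $a_0$ and $z$. Each level
$i\in[1,n]$ has letters $a_i,r_i,s_i$. Each level $i\in[1,n+1]$ also has a
letter $y_{i,\ell}$ for every literal $\ell$ over $x_1,\dots,x_{i-1}$.

In inequalities, a letter stands for its number of occurrences. Put
$\hat a_0=a_0+z$, and $\hat a_i=a_i$ for $i\geq1$. Stack contents are
\emph{legal} if, for all $i\in[1,n]$ and all literals $\ell$ over
$x_1,\dots,x_{i-1}$,
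\begin{gather*}
a_i\leq\hat a_{i-1},\qquad s_i\leq r_i\leq s_i+\hat a_{i-1},\\
y_{i+1,x_i}\leq s_i+a_i,\qquad y_{i+1,\neg x_i}\leq r_i-s_i+a_i,\qquad
y_{i+1,\ell}\leq y_{i,\ell}+a_i .
\end{gather*}
We allow every push and pop that preserves legality, subject to these guards:
\begin{itemize}
\item $\pop(a_0)$ and $\push(z)$ require $s_1>0$;
\item $\push(s_i)$ requires $s_{i+1}>0$ if $i<n$;
\item $\push(s_n)$ requires a term of $\varphi$ all of whose literals $\ell$
have $y_{n+1,\ell}>0$.
\end{itemize}
This describes the unit runs from $\oo$ of a test-free net of polynomial size.
The net has a place holding the slack of each inequality and a place holding
the count of each letter. It has a rule for each push and pop, with one rule
per term for $\push(s_n)$. A guard takes a token from the relevant places and
gives it back. The marking is a linear function of the letter counts, so it is
zero whenever the stacks are empty.

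\begin{lemma}\label{lem:hard}
This net has a nonempty cycle iff $\varphi$ is valid.
\end{lemma}

\begin{proof}
Take a nonempty unit cycle and an assignment $\nu$. We show that for each
$i\in[1,n]$ some configuration of the cycle satisfies
\[
\hat a_{i-1}=0,\qquad s_i>0,\qquad
y_{i,\ell}=0\ \text{ whenever $\ell$ is false under $\nu$.}\tag{$C_i$}
\]
The first step can only be $\push(a_0)$. Just after this occurrence is popped,
stack $1$ is empty, and the guard gives $(C_1)$.

Suppose a configuration satisfies $(C_i)$. Then it has $a_i=0$ and $r_i=s_i$.
If $x_i$ is false, go to the moment just before its lowest occurrence of $s_i$
was pushed. There $s_i=0$. If $x_i$ is true, go to the moment just after its
highest occurrence of $s_i$ was pushed. There $s_i$ is unchanged and $r_i$ is
no larger, so $r_i=s_i$. In both cases the stack holding level $i$ is a prefix
of the one we started from. So $a_i$ and the $y_{i,\ell}$ with $\ell$ false are
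still zero, and legality gives $y_{i+1,\ell}=0$ for every false $\ell$. The
guard of $\push(s_i)$ holds at this moment. For $i<n$ this gives $(C_{i+1})$.
For $i=n$ it gives a term with no false literal, so $\nu$ satisfies $\varphi$.

Conversely, let $\varphi$ be valid and put $K_i=2^{n+1-i}$. For an assignment
$\nu$ of $x_1,\dots,x_{i-1}$, let $w_{i,\nu}$ consist of the blocks
$y_{i,\ell}^{K_i}$ for the true literals $\ell$, followed by
$r_i^{K_i}s_i^{K_i}$ if $i\leq n$. Take legal contents with
$\hat a_{i-1}\geq K_i$ and no letter of level $i$ or more. They remain legal
when any prefix of $w_{i,\nu}$ is appended. We claim that some run appends
$w_{i,\nu}$ and changes nothing else. The word can then be popped again, since
these pops have no guard.

We argue by downward induction on $i$. Only the pushes of $s_i$ need care. They
are done in two rounds, with $\nu'$ extending $\nu$ by $x_i=\mathit{false}$ in
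the first round and by $x_i=\mathit{true}$ in the second. A round goes as
follows:
\begin{enumerate}
\item push $a_i^{K_{i+1}}$, append $w_{i+1,\nu'}$ by induction, and pop
$a_i^{K_{i+1}}$;
\item push $s_i^{K_{i+1}}$;
\item push $a_i^{K_{i+1}}$, pop $w_{i+1,\nu'}$, and pop $a_i^{K_{i+1}}$.
\end{enumerate}
The complete word $w_{i+1,\nu'}$ is legal without any $a_i$. Indeed, it has as
many $r_{i+1}$ as $s_{i+1}$, we have $r_i-s_i\geq K_{i+1}$ throughout the first
round, and $s_i\geq K_{i+1}$ throughout the second. This word provides the
guard for step~2, by validity of $\varphi$ if $i=n$. The claim follows.

To get a cycle, push $a_0^{K_1}$, append $w_{1,\emptyset}$, pop $a_0^{K_1}$,
push $z^{K_1}$, pop $w_{1,\emptyset}$ and pop $z^{K_1}$.
\end{proof}

\begin{theorem}\label{thm:hard}
For two-stack protocols, \SyncE{} is \coNP-hard even without tests, and
\Reach{} is \coNP-hard with a single test edge.
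\end{theorem}

\begin{proof}
Turn the places into counters. Turn each rule into a path that decrements its
inputs, performs its stack operation and increments its outputs. Put one copy
of each path from $q_{in}$ to $q_f$, and one from $q_f$ to $q_f$. A single
process can follow any nonempty unit cycle. Conversely, in a run of any
network, list the rule executions in the order of their stack operations. This
is a run of the net, since inputs are taken before that operation and outputs
are given after it. If some process is in $q_f$ and the stacks are empty, this
run is a nonempty cycle. So Lemma~\ref{lem:hard} gives the claim for \SyncE.
For \Reach, add an $\test$ edge from $q_f$ to a new final state.
\end{proof}

\section{Counting letters}\label{sec:not}

In this section and the next, the net is test-free, $N=|P|$, and $U$ is a set
of rules. We define a condition on $U$ that will hold exactly when $U$ is the
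set of rules of a cycle.

Let $D=P\cup\Gamma$. For a configuration or a word $f$, the vector
$\#f\in\rat^D$ gives its marking and the total exponent of each letter. For
$v\in\rat^D$ we write $v_P,v_1,v_2$ for its restrictions to
$P,\Gamma_1,\Gamma_2$. For a rule $t$, let $\pre(t)$ be $\inp(t)$, plus $\#b$
if $t$ pops $b$. Let $\post(t)$ be $\outp(t)$, plus $\#b$ if $t$ pushes $b$.
Their supports are $\pset t$ and $t^\bullet$, and we extend this notation to
sets of rules by union. The \emph{effect} of $t$ is
$\delta(t)=\post(t)-\pre(t)$. An \emph{invariant} of $U$ is a vector
$y\in\rat_+^U$ with $\sum_t y(t)\delta(t)=0$. It is \emph{positive} if its
support is $U$.

Let $L$ be the vector space spanned by the effects of the rules of $U$, and let
$L_+=L\cap\rat_+^D$. A \emph{face} is the support of a vector of $L_+$. For a
face $Y$ we define the subspace
\[
\langle Y\rangle_j=\{v_j\mid v\in L,\ \supp v\subseteq Y\}.
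\]
A letter $b$ \emph{rises} in a set $A\subseteq D$ if $U$ has a $\push(b)$ rule
$t$ and a $\pop(b)$ rule $t'$ with $\pset t\cup t'^\bullet\subseteq A$. It
\emph{falls} in $A$ if $U$ has such rules with
$t^\bullet\cup\pset{t'}\subseteq A$. The first condition concerns the moments
before a push and after a pop. The second concerns the moments after a push and
before a pop.

\begin{definition}[Good faces]
Every face is \emph{$(0,j)$-good}. For a subspace $\Sigma$ of
$\rat^{\Gamma_j}$, put
\[
A^n_j(\Sigma)=\bigcup\{\supp v\mid v\in L_+,\ v_j\in\Sigma,\
\supp v\text{ is $(n,\oj)$-good}\}.
\]
A face $Y$ with $Z=Y\cap\Gamma_j$ is \emph{$(n+1,j)$-good} if, for every
$S\subsetneq Z$, some letter of $Z\setminus S$ rises in $A^n_j(\rat^S)$ and
some letter of $Z\setminus S$ falls in $A^n_j(\langle Y\rangle_j+\rat^S)$. A
face is \emph{$n$-good} if it is $(n,1)$-good and $(n,2)$-good.
\end{definition}

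\begin{lemma}\label{lem:good}
\begin{enumerate}
\item Goodness is preserved when $U$ grows or $n$ decreases. The set
$A^n_j(\Sigma)$ can only grow when $U$ or $\Sigma$ grows or $n$ decreases.
\item The $(n,j)$-good faces are closed under union. Hence $A^n_j(\Sigma)$ is
$(n,\oj)$-good and is the support of some $v\in L_+$ with $v_j\in\Sigma$.
\item A face that contains an $(n,j)$-good face and has the same letters of
$\Gamma_j$ is $(n,j)$-good.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item is an induction on $n$. The third follows because
$\langle Y\rangle_j$ grows with $Y$. For the second, let
$S\subsetneq(Y\cup Y')\cap\Gamma_j$, with, say, $Y\cap\Gamma_j\not\subseteq S$.
Apply the goodness of $Y$ to $S\cap Y$, and use the first item.
\end{proof}

\begin{definition}[Admissible sets]
The set $U$ is \emph{admissible} if the following conditions hold.
\begin{description}
\item[(I)] $U$ has a positive invariant.
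\item[(F)] For every $V\subsetneq U$ there is $t\in U\setminus V$ such that
$\pset t\subseteq V^\bullet$ and, if $t$ pushes $b\in\Gamma_j$, then $b$ rises
in $A^N_j(\rat^{V^\bullet\cap\Gamma_j})$.
\item[(B)] Condition (F) holds in the reversed net.
\end{description}
\end{definition}

Reversing the net does not change $L$, rising, falling or goodness.

\section{Solving \Cycle{} without tests}

\subsection{Admissibility is necessary}

\begin{lemma}\label{lem:nec}
The set $U$ of rules of a cycle is admissible.
\end{lemma}

\begin{proof}
Take a unit cycle. It gives (I), and the vectors of its configurations lie in
$L_+$. We show by induction on $n$ that their supports are all $n$-good. Let a
configuration have support $Y$, and let $S\subsetneq Y\cap\Gamma_j$.

Consider the lowest occurrence in stack $j$ of a letter $b\notin S$. Just
before it is pushed and just after it is popped, stack $j$ holds only letters
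of $S$. By induction, the supports at these two moments lie in $A^n_j(\rat^S)$.
So $b$ rises in this set.

Now consider the highest occurrence of a letter outside $S$. Just after it is
pushed and just before it is popped, the vector of stack $j$ differs from the
present one by an element of $\rat^S$. So this letter falls in
$A^n_j(\langle Y\rangle_j+\rat^S)$. Thus $Y$ is $(n+1,j)$-good.

For (F), let $t$ be the first rule of the cycle that is not in $V$. It fires
from a configuration whose support lies in $V^\bullet$. If it pushes
$b\in\Gamma_j$, the moments before this push and after the matching pop show
that $b$ rises in $A^N_j(\rat^{V^\bullet\cap\Gamma_j})$. Condition (B) is
symmetric.
\end{proof}

\subsection{From good faces to ladders}

The converse takes three steps. The first one turns the conditions on supports
into words with explicit exponents.

\begin{definition}[Ladders]
Every word over $\Gamma_j$, cut into blocks, is a \emph{$0$-ladder}. Let
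$x\in\rat_+^{\Gamma_j}$, $b\in\Gamma_j$ and $\lambda>0$. The triple
$(x,b,\lambda)$ is an \emph{$n$-rung} if there are a $\push(b)$ rule $t$ and a
$\pop(b)$ rule $t'$ in $U$, and vectors $w,w'\in L$, such that
\[
w_j=w'_j=x,\qquad w\geq\lambda\pre(t),\qquad w'\geq\lambda\post(t'),
\]
and $w_{\oj}$ and $w'_{\oj}$ are vectors of $n$-ladders. The rung has
\emph{lower end} $x$ and \emph{upper end} $x+\lambda\#b$. An
\emph{$(n+1)$-ladder} is a word cut into blocks such that, for each block
$b^\lambda$ with $x$ the vector of the part below it, $(x,b,\lambda)$ is an
$n$-rung.
\end{definition}

Rungs and ladders are preserved by scaling, by decreasing $n$ and by reversing
the net. We will obtain rungs from the following observation.
\begin{description}
\item[(O)] Let $u\in L_+$ be such that $u_{\oj}$ is the vector of an
$n$-ladder. If $b\in\Gamma_j$ rises (resp.\ falls) in $\supp u$, then for all
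small $\lambda$ there is an $n$-rung with letter $b$, amount $\lambda$ and
lower (resp.\ upper) end $u_j$. The bound on $\lambda$ depends only on the net
and on the least positive entry of $u$.
\end{description}
Indeed, take $w=w'=u$ in the first case, and $w=u-\lambda\delta(t)$,
$w'=u+\lambda\delta(t')$ in the second.

Our goal is the following statement.
\begin{description}
\item[$(H_n)$] If $v\in L_+$ has an $n$-good support, then $v_1$ and $v_2$ are
vectors of $n$-ladders.
\end{description}
The next lemma builds the bottom and the top of a ladder.

\begin{lemma}\label{lem:walk}
Assume $(H_n)$. Let $v\in L_+$ have an $n$-good support $Y$, and let
$b_1,\dots,b_s$ be distinct letters of $\Gamma_j$. Put
$\Sigma_l=\langle Y\rangle_j+\rat^{\{b_1,\dots,b_l\}}$ and
$A_l=A^n_j(\Sigma_l)$. Suppose that one of the following holds:
\begin{description}
\item[(up)] $v=0$ and each $b_l$ rises in $A_{l-1}$;
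\item[(down)] $Y\cap\Gamma_j=\{b_1,\dots,b_s\}$ and each $b_l$ falls in
$A_{l-1}$.
\end{description}
Then there are $u^0,\dots,u^s\in L_+$ with $\supp u^l=A_l$ and $u^0_j=v_j$,
such that $u^{l-1}_j$ and $u^l_j$ are the two ends of an $n$-rung with letter
$b_l$. The lower end is $u^{l-1}_j$ in case (up) and $u^l_j$ in case (down).
Moreover $A_s$ is $n$-good, and it contains $\pset t\cup t^\bullet$ for some
push rule and for some pop rule of each $b_l$.
\end{lemma}

\begin{proof}
We use an enlargement step. Suppose that $u\in L_+$ has support
$Y'\subseteq A_l$ and that $\Sigma_l\subseteq\langle Y'\rangle_j$. Take
$w\in L_+$ with support $A_l$ and $w_j\in\Sigma_l$. Take $w'\in L$ supported in
$Y'$ with $w'_j=w_j$. For small $\eta>0$, the vector $u+\eta(w-w')$ lies in
$L_+$, has support $A_l$, and agrees with $u$ on $\Gamma_j$.

We construct the $u^l$ while maintaining
$u^l_j\in\Sigma_l\subseteq\langle A_l\rangle_j$. Since $Y\subseteq A_0$,
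enlarging $v$ gives $u^0$. Let $t,t'$ witness that $b_l$ rises or falls in
$A_{l-1}$. For small $\lambda_l>0$, put
\[
u=u^{l-1}\pm\tfrac{\lambda_l}{2}\bigl(\delta(t)-\delta(t')\bigr),
\]
with sign $+$ in case (up) and $-$ in case (down). Then $u\in L_+$ and
$u_j=u^{l-1}_j\pm\lambda_l\#b_l\in\Sigma_l$. The support of $u$ is
$Y'=A_{l-1}\cup\pset t\cup t^\bullet\cup\pset{t'}\cup t'^\bullet$. It is
$(n,\oj)$-good by Lemma~\ref{lem:good}(3), so $Y'\subseteq A_l$. As $\delta(t)$
is supported in $Y'$, we also have $\Sigma_l\subseteq\langle Y'\rangle_j$.
Enlarging $u$ gives $u^l$. Note that $A_l$ contains the supports of the rules
chosen for $b_1,\dots,b_l$. So these letters both rise and fall in $A_l$.

Each $A_l$ is $(n,\oj)$-good. We check that it is also $(n,j)$-good. In case
(down), it contains $Y$ and has the same letters of $\Gamma_j$, so
Lemma~\ref{lem:good}(3) applies. In case (up), its letters of $\Gamma_j$ are
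$b_1,\dots,b_l$. Given a proper subset $S$ of them, let $b_i$ be the first one
outside $S$. It rises in $A_{i-1}\subseteq A^n_j(\rat^S)$ and falls in
$A_l\subseteq A^n_j(\langle A_l\rangle_j+\rat^S)$. So $A_l$ is even
$(n+1,j)$-good.

By $(H_n)$, each $u^{l-1}_{\oj}$ is the vector of an $n$-ladder. Observation
(O) then gives the rungs, provided each $\lambda_l$ is chosen small enough.
\end{proof}

\begin{lemma}\label{lem:ladder}
Statement $(H_n)$ holds for every $n$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Assume $(H_n)$, and let $v\in L_+$ have an
$(n+1)$-good support $Y$. Fix $j$ and put $Z=Y\cap\Gamma_j$. By goodness, we
can choose letters one after the other to get an ordering of $Z$ that satisfies
(up), and another one that satisfies (down) for $v$. In both cases
$\Sigma_s=\rat^Z$. So the two sequences of Lemma~\ref{lem:walk} end in vectors
$u^\uparrow$ and $u^\downarrow$ with the same $n$-good support
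$B=A^n_j(\rat^Z)$. They give rungs leading up from $0$ to $u^\uparrow_j$, and
from $u^\downarrow_j$ to $v_j$. Scale the first sequence so that
$\Delta=u^\downarrow-u^\uparrow$ is positive on $Z$.

It remains to climb from $u^\uparrow_j$ to $u^\downarrow_j$. For $b\in Z$, let
$t_b$ be a $\push(b)$ rule whose supports lie in $B$. Let $K$ be a large
integer. For each $0\leq i<K$, start from $u^\uparrow+\frac iK\Delta$ and add
the vectors $\frac{\Delta(b)}{K}\delta(t_b)$, for $b\in Z$, one at a time. On
$\Gamma_j$, the last vector for $i$ agrees with
$u^\uparrow+\frac{i+1}K\Delta$. All these vectors lie in $L$, vanish outside
$B$, and are within $O(1/K)$ of the segment $[u^\uparrow,u^\downarrow]$. For
large $K$, their entries on $B$ therefore exceed a positive constant
independent of $K$. Every letter of $Z$ rises in $B$. By $(H_n)$ and (O), every
addition is thus an $n$-rung when $K$ is large.
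\end{proof}

\subsection{From ladders to configurations}

Until the end of Section~\ref{sec:build}, the set $U$ is admissible and only
its rules are fired. We discard the places and letters that $U$ does not use,
so that $|P|\leq N$.

For $W\subseteq P$, a \emph{$W$-configuration} is a configuration whose marking
may be negative on $W$. A \emph{$W$-step} is a step in which the condition
$m\geq\lambda\inp(t)$ is checked only outside $W$. We write $\to_W$ for one
such step and $\Rightarrow_W$ for a sequence of them. The product $f\cdot f'$
adds the markings and puts each stack of $f'$ on top of the same stack of $f$.
Since there are no tests,
\begin{equation}\label{eq:ctx}
f\Rightarrow_W f'\quad\text{implies}\quad c\cdot f\Rightarrow_W c\cdot f'
\quad\text{for every $W$-configuration $c$.}
\end{equation}
Two vectors are \emph{congruent}, written $\equiv$, if their difference lies in
$L$. Two configurations are congruent if their vectors are. Steps preserve the
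congruence class.

A configuration is \emph{on stack $j$} if its other stack is empty. We then
write it $(m,g)$. A configuration on stack $1$ commutes with a configuration on
stack $2$.

\begin{definition}[Ranks]
Fix $W$. Every $W$-configuration on one stack has \emph{rank $0$}. A
$W$-configuration $(m,g)$ on stack $j$ has \emph{rank $n+1$} if $g$ can be cut
into blocks as follows. For each block $b^\lambda$, with $h$ the part of $g$
above it, there are $W$-configurations $e_1,\dots,e_4$ of rank $n$ on stack
$\oj$, called \emph{witnesses}, such that
\[
e_1\cdot b^\lambda\to_W e_2,\qquad e_3\to_W e_4\cdot b^\lambda,\qquad
e_1\equiv e_4\equiv(m,h).
\]
\end{definition}

Flat configurations have every rank, and rank $n+1$ implies rank $n$. Ranks are
preserved by enlarging $W$ and by reversing the net. They are also preserved by
multiplication with a flat $W$-configuration, as one sees by multiplying the
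witnesses. This gives the following fact.
\begin{description}
\item[(R)] If $f$ and $e$ have rank $n$ and are on the same stack, and $e$ is
congruent to a flat $W$-configuration $\mu$, then $f\cdot e$ has rank $n$.
\end{description}
Indeed, multiply the witnesses for the blocks of $f$ by $\mu$, and those for
the blocks of $e$ by the marking of $f$.

A rung uses some content of the other stack, which may be unrelated to what
that stack holds when we need the rung. The next lemma bridges this gap. It
carries one configuration for each stack, and the two exchange roles at each
level of the induction. This alternation is specific to two stacks.

\begin{lemma}\label{lem:rank}
Let $v\in L_+$, and let $g$ be an $n$-ladder with $\#g=v_j$. Let $e$ on stack
$j$ and $e'$ on stack $\oj$ be $W$-configurations of rank $n$ with
$\#e\equiv\#e'+v_{\oj}$. Then $(v_P,g)\cdot e\equiv e'$. Moreover
$(v_P,h)\cdot e$ has rank $n$ for every suffix $h$ of $g$ made of whole blocks.
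\end{lemma}

\begin{proof}
The congruence holds because $v\in L$. We prove the claim on ranks by induction
on $n$, for both stacks at once. The case $n=0$ is trivial. Assume the lemma
for $n$, and take data $(v,g,e,e')$ for $n+1$. The blocks of $e$ keep their
witnesses, multiplied by $v_P$.

Consider a block $b^\lambda$ of $g$. Let $x$ be the vector of the part below
it, and let $h$ be the part above it. By induction, $f=(v_P,h)\cdot e$ and
$f^+=(v_P,b^\lambda h)\cdot e$ have rank $n$. They satisfy
\[
\#e'\equiv\#f^++x=\#f+x+\lambda\#b .
\]
Let $t,t',w,w'$ come from the $n$-rung $(x,b,\lambda)$. Put
$u=w+\lambda\delta(t)\in L_+$, and let $d$ be an $n$-ladder with
$\#d=w_{\oj}=u_{\oj}$. Since $w_j=x$ and $u_j=x+\lambda\#b$, the induction
hypothesis applies, with the stacks exchanged, to $(w,d,e',f^+)$ and to
$(u,d,e',f)$. Hence
\[
e_3=(w_P,d)\cdot e'\qquad\text{and}\qquad e_4=(u_P,d)\cdot e'
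\]
have rank $n$, and $e_4\equiv f$. As $w\geq\lambda\pre(t)$, the rule $t$ gives
$e_3\to_W e_4\cdot b^\lambda$. The same construction with $w'$ and
$w'-\lambda\delta(t')$ in place of $w$ and $u$ gives $e_2$ and $e_1$.
\end{proof}

\subsection{Building the cycle}\label{sec:build}

We now restore the nonnegativity of the places, by downward induction on $W$.
Call a $W$-configuration $f$ \emph{active} if it marks some place outside $W$.
Let $W[f]$ be $W$ together with the places on which $f$ is positive. A finite
run needs only boundedly many tokens, so it can borrow them from its context:
\begin{description}
\item[(L)] Let $e,f,f'$ be $W$-configurations with $f\Rightarrow_{W[e]}f'$.
There is $K_0$ such that $c\cdot f\Rightarrow_W c\cdot f'$, by the same rules,
for every $W$-configuration $c$ whose marking outside $W$ is at least that of
$e^{K_0}$.
\end{description}
A \emph{scaffold} for $W$ is an active $W$-configuration $\alpha$ on one stack
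such that $\oo\Rightarrow_W\alpha\Rightarrow_W\oo$. Its powers can be put on
top of any configuration and later removed. They lend tokens and leave one
stack accessible.

\begin{lemma}\label{lem:build}
Let $W\subseteq P$ and $n=|P\setminus W|$.
\begin{enumerate}
\item If $n>0$, there is a scaffold for $W$.
\item Any two congruent $W$-configurations $f,f'$ of rank $n$ satisfy
$f\Rightarrow_W f'$.
\item Some sequence of $W$-steps from $\oo$ to $\oo$ uses all rules of $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $n$. Let $n=0$. Any $y\in\rat_+^U$ with zero effect on the
letters can be fired, by doing the pushes of each letter and then immediately
its pops. With (I), this gives item~3. By (I) again, every letter has a push
rule and a pop rule. For item~2, pop the content of $f$ and push that of $f'$.
The remaining difference is a marking in $L$. By adding a multiple of the
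positive invariant, we can write it as $\sum_t y(t)\delta(t)$ with $y\geq0$.
Then we fire $y$.

Let $n>0$. The induction hypothesis gives the following exchange principle.
\begin{description}
\item[(E)] Let $f,f'$ be congruent active $W$-configurations of rank $N$ with
$f\cdot f'=f'\cdot f$. Then $f^K\Rightarrow_W f'^K$ for all large $K$.
\end{description}
Indeed, item~2 gives both $f\Rightarrow_{W[f]}f'$ and $f\Rightarrow_{W[f']}f'$.
Replace the $K$ copies one at a time. Each replacement takes place over a
context $f^i\cdot f'^{K-1-i}$. One of the two exponents is at least $(K-1)/2$,
so (L) applies.

\medskip\noindent\textit{Item 1: leaving $\oo$.}
Enumerate $U$ by applying (F) repeatedly to the set of rules already listed.
Let $t$ be the first rule that touches a place outside $W$, and let $V$ be the
set of earlier rules. The rules of $V$ touch only $W$, and
$\pset t\subseteq V^\bullet$. So $t$ has all its input places in $W$ and some
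output place outside $W$.

If $t$ is a $\tau$-rule, firing it from $\oo$ gives a flat active
configuration. If $t$ pops a letter, some rule of $V$ pushes that letter, and
firing the two rules again gives a flat active configuration.

Suppose that $t$ pushes $a\in\Gamma_j$. Put $S=V^\bullet\cap\Gamma_j$, and
order $S\cup\{a\}$ by the first push rule of each letter in the enumeration. By
(F), this ordering satisfies (up) at depth $N$. Lemmas~\ref{lem:walk}
and~\ref{lem:ladder} give an $N$-rung $(x,a,\lambda)$ with
$\supp x\subseteq S$. Firing $t$ from $\oo$ by this amount gives an active
$\alpha=(m,a^\lambda)\equiv\oo$.

Each letter of $S$ is pushed by a rule of $V$. Hence $x\equiv\mu$ for some
vector $\mu\in\rat^W$, which is a flat $W$-configuration. Let $t'$ and $w'$ be
the pop rule and its vector in the rung. Put $u=w'-\lambda\delta(t')$, and let
$d$ be an $N$-ladder with $\#d=w'_{\oj}$. We have $\mu\equiv w'_j$ and
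$\mu\equiv m+u_j$. So Lemma~\ref{lem:rank} applies on stack $\oj$ to
$(u,d,\mu,m)$ and to $(w',d,\mu,\oo)$. It shows that $e_1=(u_P+\mu,d)$ and
$e_2=(w'_P+\mu,d)$ have rank $N$, and we have
\[
e_1\cdot a^\lambda\to_W e_2,\qquad e_1\equiv m,\qquad e_2\equiv\oo .
\]
Together with the step $\oo\to_W m\cdot a^\lambda$, this shows that $\alpha$
has rank $N$. If $e_1$ is not active, then $t'$ has no input place outside $W$.
In that case, firing $t'$ from $\alpha$ gives a flat active configuration.

We have thus found an active $\alpha$ of rank $N$ with
$\oo\Rightarrow_W\alpha$. Either it is flat, or it is $(m,a^\lambda)$ with
$e_1,e_2$ as above and $e_1$ active.

\medskip\noindent\textit{Item 1: returning to $\oo$.}
The same argument in the reversed net, using (B), gives an active $\zeta$ of
rank $N$ with $\zeta\Rightarrow_W\oo$. Either it is flat, or it is
$(m',z^\kappa)$ and there are $e_3,e_4$ of rank $N$ on the other stack with
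\[
e_3\to_W e_4\cdot z^\kappa,\qquad e_3\equiv\oo,\qquad e_4\equiv m',\qquad
e_4\text{ active}.
\]
It suffices to show that $\alpha^K\Rightarrow_W\zeta^K$ for some $K\geq1$,
since $\alpha^K$ is then a scaffold. If $\alpha$ and $\zeta$ commute, this is
(E).

Otherwise neither is flat, $a$ and $z$ belong to the same stack, and
$e_1,\dots,e_4$ are all on the other stack. By (R), the active configurations
$e_1\cdot e_3\equiv m$ and $e_2\cdot e_4\equiv m'$ have rank $N$. For large
$K$,
\begin{align*}
\alpha^K=a^{K\lambda}\cdot m^K
&\Rightarrow_W a^{K\lambda}\cdot(e_1\cdot e_3)^K
\to_W (e_2\cdot e_3)^K\\
&\to_W z^{K\kappa}\cdot(e_2\cdot e_4)^K
\Rightarrow_W z^{K\kappa}\cdot m'^K=\zeta^K .
\end{align*}
The outer steps use (E) and \eqref{eq:ctx}, since flat configurations commute
with everything. The inner steps pop $a^{K\lambda}$ and push $z^{K\kappa}$.
They are valid because $e_1$ and $e_2$ differ only in their markings, and so do
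$e_3$ and $e_4$.

\medskip\noindent\textit{Item 2.}
Let $\beta$ be a scaffold, say on stack $j$. Let $e,e'$ be congruent
$W$-configurations of rank $n-1$ on stack $\oj$. By induction
$e\Rightarrow_{W[\beta]}e'$. By (L), for large $K$,
\begin{equation}\label{eq:side}
e\Rightarrow_W e\cdot\beta^K=\beta^K\cdot e\Rightarrow_W\beta^K\cdot e'
=e'\cdot\beta^K\Rightarrow_W e'.
\end{equation}
Now let $f=(m,g)$ have rank $n$ and be on stack $j$. We remove its blocks from
the top. At each stage the current configuration is $g'\cdot e$, where $g=g'h$
and $e\equiv(m,h)$ has rank $n-1$ and is on stack $\oj$. Initially $e=m$. Let
$b^\lambda$ be the last block of $g'$, with witnesses $e_1,e_2$. By
\eqref{eq:side} and \eqref{eq:ctx}, we can replace $e$ by $e_1$. We then pop
$b^\lambda$, which replaces $e_1$ by $e_2\equiv(m,b^\lambda h)$.

So $f$ reaches a configuration of rank $n-1$ on stack $\oj$. This is trivially
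true if $f$ is itself on stack $\oj$. Symmetrically, using the witnesses
$e_3,e_4$, the configuration $f'$ is reached from one of rank $n-1$ on stack
$\oj$. These two configurations are congruent, so \eqref{eq:side} joins them.

\medskip\noindent\textit{Item 3.}
Build $\beta^K$ for large $K$. By (L), we can play over it the sequence given
by item~3 for $W[\beta]$. Then remove $\beta^K$.
\end{proof}

Lemma~\ref{lem:nec} and Lemma~\ref{lem:build}(3) for $W=\emptyset$ give the
characterization.

\begin{theorem}\label{thm:char}
In a test-free net with two stacks, a set of rules is the set of rules of a
cycle iff it is admissible.
\end{theorem}

\subsection{Short refutations}

Unfolding the definition of $A^N_j$ leads to exponentially many subspaces. To
refute admissibility we only need upper bounds on these sets. The next lemma
obtains them with a single recursive call per level.

\begin{lemma}\label{lem:np}
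There is a nondeterministic polynomial-time procedure with the following
behavior. Its input is a test-free net, a set $U$ of rules, $n\leq N$, $j$, and
subspaces $\Sigma_1\supseteq\dots\supseteq\Sigma_s$ of $\rat^{\Gamma_j}$. Every
branch that does not reject returns sets $B_l\supseteq A^n_j(\Sigma_l)$ for
$l\in[1,s]$. On some branch, equality holds for all $l$.
\end{lemma}

\begin{proof}
Set $Z:=\Gamma_{\oj}$. For $l=1,\dots,s$, without resetting $Z$, do the
following.
\begin{enumerate}
\item Compute the largest support $Y$ of a vector $v\in L_+$ with
$v_j\in\Sigma_l$ and $\supp v_{\oj}\subseteq Z$. Set $Z:=Y\cap\Gamma_{\oj}$.
\item Either set $B_l:=Y$ and move on to $l+1$, or, if $n>0$, go to step~3.
\item Guess $S\subsetneq Z$ and record one of two claims: no letter of
$Z\setminus S$ rises in $A^{n-1}_{\oj}(\rat^S)$, or no letter of $Z\setminus S$
falls in $A^{n-1}_{\oj}(\langle Y\rangle_{\oj}+\rat^S)$. Set $Z:=S$ and return
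to step~1.
\end{enumerate}
At most $|\Gamma|$ claims are recorded in total. The subspace in a claim lies
between $\rat^S$ and $\rat^Z$, and all later values of $Z$ are subsets of $S$.
So these subspaces form a decreasing chain. If there are any claims, we make
one recursive call on this chain, with $n-1$ and $\oj$. We reject unless every
claim holds for the returned sets. Each subspace is determined by $Y$ and $S$,
so it has a basis of polynomial size, computable in polynomial time. The total
time is therefore polynomial.

On a branch that does not reject, all claims are true. We check that
$A=A^n_j(\Sigma_l)$ always satisfies $A\cap\Gamma_{\oj}\subseteq Z$. By
Lemma~\ref{lem:good}(2), this gives $A\subseteq Y$ in step~1, so step~1
preserves the inclusion. Increasing $l$ preserves it because $A$ can only
shrink. Suppose that $A\cap\Gamma_{\oj}\not\subseteq S$ in step~3. The face $A$
is $(n,\oj)$-good. Applying this to $S\cap A$ and using
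Lemma~\ref{lem:good}(1) contradicts the recorded claim. Hence the inclusion is
preserved, and $B_l\supseteq A$.

Finally, if $Y$ is $(n,\oj)$-good in step~2, then $Y=A$. If it is not, a true
claim is available in step~3. By induction, some branch confirms all these
claims, and it returns the exact sets.
\end{proof}

\begin{theorem}\label{thm:free}
For test-free nets, \Cycle{} is in \coNP. It is in \Ptime{} if
$\Gamma_2=\emptyset$.
\end{theorem}

\begin{proof}
Start with $U=T$. A \emph{pruning} replaces $U$ by a proper subset that is
either the largest support of an invariant of $U$, or a set $V$ for which (F)
or (B) fails. A pruning keeps every admissible $U^*\subseteq U$. This is clear
for invariants. If $U^*\not\subseteq V$, apply (F) or (B) for $U^*$ to
$V\cap U^*$. By Lemma~\ref{lem:good}(1), the rule obtained also works for $U$
and $V$, a contradiction.

If no pruning is possible, then $U$ is admissible. By Theorem~\ref{thm:char}, a
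rule therefore occurs in no cycle iff some sequence of at most $|T|$ prunings
removes it. We guess this sequence and certify each failure of (F) or (B) with
Lemma~\ref{lem:np}.

If $\Gamma_2=\emptyset$, every face is $(n,2)$-good. So $A^N_1(\Sigma)$ can be
computed by linear programming. To test (F), grow $V$ from $\emptyset$ by
adding rules as in (F). If we get stuck, $V$ is a pruning. If we exhaust $U$,
then (F) holds, because for any $V\subsetneq U$ the first listed rule outside
$V$ works. The same applies to (B).
\end{proof}

\section{Allowing the emptiness test}

Tests invalidate \eqref{eq:ctx} unless the context is flat. We handle them by
cutting a run at its flat configurations and applying the argument of
\cite{FH15} to the pieces. Effects, invariants and $W$-steps are defined as
before.

A \emph{$U$-move} is a run between two flat configurations that uses rules of
$U$ and is either test-free or a single test. For $U\subseteq T$ and
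$X\subseteq P$, the pair $(U,X)$ is \emph{coherent} if:
\begin{description}
\item[(a)] $U$ has a positive invariant;
\item[(b)] every rule of $U$ occurs in a $U$-move between markings supported in
$X$;
\item[(c)] for every $A\subsetneq X$, some $U$-move leads from a marking
supported in $A$ to a marking supported in $X$ but not in $A$;
\item[(d)] condition (c) holds in the reversed net.
\end{description}

\begin{lemma}\label{lem:coh}
A set $U$ is the set of rules of a cycle iff $(U,X)$ is coherent for some $X$.
\end{lemma}

\begin{proof}
Given a cycle, let $X$ be the set of places marked in its flat configurations.
These configurations cut the cycle into $U$-moves, and (a) and (b) follow. The
first move whose target is not supported in $A$ gives (c). Condition (d) is
symmetric.

Conversely, let $(U,X)$ be coherent. From a marking with support
$A\subsetneq X$, a small multiple of the move given by (c) strictly enlarges
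the support within $X$. So some run $\rho$ leads from $\oo$ to a marking $m$
with support $X$. By (d), some run $\rho'$ leads from a marking $m'$ with
support $X$ to $\oo$.

By (b), the tests in $U$ touch only $X$. Let $p\notin X$ be a place touched by
$U$. By (b), it is marked during some test-free move between markings supported
in $X$. Subtracting the first marking gives a test-free sequence of $X$-steps
from $\oo$, through some $c_p$ that marks $p$, to a flat configuration
supported in $X$. Build all the $c_p$ on top of one another, and then finish
their sequences in the opposite order. This gives a sequence $\sigma$ of
$X$-steps from $\oo$ to a flat configuration supported in $X$. It passes
through a configuration $c$ that marks every place outside $X$ touched by $U$.

Scale a positive invariant so that, after subtracting the amounts fired in
$\rho$, $\sigma$ and $\rho'$, a positive vector $y$ remains. The effect of $y$
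is supported in $X$. So is the effect of its restriction $y'$ to the rules that
are not tests. At $c$, insert $K$ copies of a sequence that fires $y'/K$, with
the pushes of each letter followed immediately by its pops. Each copy restores
the stacks and the marking outside $X$, so these are $X$-steps for large $K$.
At the end of $\sigma$, fire the tests by their amounts in $y$.

We obtain a sequence of $X$-steps from $\oo$ to $m'-m$ that uses all rules of
$U$. Scale it by $1/K'$ and play it $K'$ times from $m$. Each copy starts from
a flat configuration on the segment $[m,m']$, whose entries on $X$ are bounded
away from zero. For large $K'$ this is a run from $m$ to $m'$. With $\rho$ and
$\rho'$ it forms the required cycle.
\end{proof}

\begin{lemma}\label{lem:cycle}
\Cycle{} is in \coNP. It is in \Ptime{} if $\Gamma_2=\emptyset$.
\end{lemma}

\begin{proof}
Start with $(U,X)=(T,P)$. We may restrict $U$ to the largest support of an
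invariant, delete a rule that violates (b), or replace $X$ by a set $A$ that
violates (c) or (d). Every coherent pair $(U^*,X^*)$ remains componentwise
inside the current pair. This is clear for the first two operations. For the
last, if $X^*\not\subseteq A$, then (c) or (d) for $(U^*,X^*)$ and $A\cap X^*$
gives a move that contradicts the choice of $A$. A pair that cannot be reduced
is coherent. By Lemma~\ref{lem:coh}, a rule occurs in no cycle iff some
sequence of at most $|T|+|P|$ reductions deletes it.

Each violation of (b), (c) or (d) says that certain moves do not exist. For
single tests this is checked directly. For test-free moves from a marking
supported in $A$ to one supported in $X$, remove the tests from $U$, and add
sources for $A$ and sinks for $X$. Such a move can use a rule $t$ iff $t$
occurs in a cycle of this test-free net. It can end with $p\in X$ marked iff
the sink for $p$ does. So each violation amounts to polynomially many negative
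test-free instances of \Cycle, and Theorem~\ref{thm:free} gives the \coNP{}
bound.

If $\Gamma_2=\emptyset$, these instances are decided in polynomial time. A set
$A$ that violates (c) or (d), if there is one, is found by growing $A$ greedily
from $\emptyset$, as in Theorem~\ref{thm:free}.
\end{proof}

Lemmas~\ref{lem:red} and~\ref{lem:cycle} and Theorem~\ref{thm:hard} give our
main result.

\begin{theorem}\label{thm:main}
For two-stack protocols, with any number of untested counters and with the
joint emptiness test, \Reach{} and \SyncE{} are \coNP-complete. The problem
\SyncE{} remains \coNP-complete without the test.
\end{theorem}

For one stack, the same two lemmas give polynomial time for all three problems.
\Reach{} is already \Ptime-hard for counter protocols without zero-tests
\cite{RS26}, and Lemma~\ref{lem:red} transfers this to the other two problems.
Finally, a counter with zero-tests is a stack with one letter.

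\begin{theorem}\label{thm:one}
For one-stack protocols, with any number of untested counters and with the
emptiness test, \Reach, \Sync{} and \SyncE{} are \Ptime-complete. In
particular, \Reach{} and \Sync{} are \Ptime-complete for the counter protocols
of \cite{RS26} in which at most one counter is tested for zero.
\end{theorem}

\begin{remark}
With three stacks, the witnesses for an operation on one stack occupy two
stacks, and the alternation in Lemma~\ref{lem:rank} no longer applies. We do
not know whether \SyncE{} is decidable for three stacks without tests.
\end{remark}

\end{document}
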